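# Oracle Rates for Tensor-Response Regression Below the Restricted Strong Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized regression of a tensor response on a Gaussian tensor covariate, under element-wise, fiber-wise or slice-wise sparsity and mode-wise or slice-wise low-rankness. The existing general error bounds rest on restricted strong convexity, so the sample size they require does not fall when responses are added. We prove the same bounds, and oracle rates for strong signals, at a sample size determined by how the singular vectors of the coefficient spread over the responses. The saving can be as large as the number of responses. The samples may be dependent, with an unknown covariance whose eigenvalues lie in a known positive interval, and the concavity of the penalty must be below the lower end of that interval. The estimator is penalized least squares with a side constraint, and a logarithmic number of semidefinite programs attains the same rates. For low-rank blocks with a covariate mode whose size is at least logarithmic in the number of blocks, the sample size and the rate are both minimax optimal, up to factors depending on the eigenvalue bounds and the concavity.

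## 1 INTRODUCTION

When the response is a tensor, each sample supplies many equations for the unknown coefficient. If the coefficient has $k$ free parameters and the response has $q$ entries, one may hope to estimate it from about $k/q$ samples. The obstacle is that all responses share one design. A perturbation that changes a single response is seen through only $n$ numbers, however large $q$ is.

The general theory does not overcome this obstacle. Raskutti et al. (2019) bound the error of convex decomposable regularizers by a multiple of $\lambda\Psi$, where $\lambda$ is the penalty level and $\Psi$ is a compatibility constant. They assume that this bound tends to zero, which at a fixed noise level means $n\gg k$. Theorem 5 of Anonymous (2025), our starting point, states the bound $\kappa\lambda\Psi$ for non-convex penalties, where $\kappa$ controls the design eigenvalues. Its corollaries give oracle rates for five structures. That theorem assumes restricted strong convexity (RSC). Related uniform curvature conditions underlie the results of Negahban et al. (2012), Loh and Wainwright (2015), Li et al. (2019) and Luo and Zhang (2022). Curvature that is uniform over a sparse or low-rank class must cover single-response perturbations, so it costs as many samples as scalar regression.

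A gain from multiple responses is known for row-sparse matrices. The closest result is due to Obozinski et al. (2011). They show that the group Lasso recovers the support at a sample size governed by a sparsity-overlap function, assuming independent samples, an irrepresentable condition and a minimum signal. Davies and Eldar (2012) and Jin and Rao (2013) study related gains in joint sparse recovery. Eftekhari et al. (2015) prove restricted isometries for repeated block-diagonal matrices under sparsity in a fixed basis.

We obtain this gain for the general error bound itself, including the low-rank structures.

- **A general bound.** Theorem 1 holds for every regularizer that is a convex function plus a sufficiently smooth one, and for arbitrary noise. It keeps the dependent Gaussian design of Anonymous (2025) and replaces RSC by an explicit sample size $n_*(A^*)$. It needs no irrepresentable or minimum signal condition.
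- **Rates.** Under Gaussian noise, Corollary 1 gives the bound $\kappa\lambda\Psi$ for all five penalties, and oracle rates for strong signals. Consider a $D\times D\times D$ coefficient with random rank-one slices, for which Raskutti et al. (2019) need $n\gg D^2$. We need order $D$ samples when the slices have one response mode, and order $\log D$ when they have two.
- **Optimality and computation.** Theorem 2 gives lower bounds, which match for low-rank blocks with a sufficiently large covariate mode. Theorem 3 attains the upper bound by convex programming, without sample splitting.

Our estimator differs from the earlier one by a side constraint that depends on $\kappa$. We make no claim about the unconstrained minimizer at these sample sizes.

**Notations.** We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma_i(\cdot)$ for singular values. Inner products and distances are Frobenius. The letters $c,C$ denote positive universal constants that may change between occurrences. The matrices $G,G'$ are independent with i.i.d. standard Gaussian entries.

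## 2 PROBLEM FORMULATION

### 2.1 Tensor Regression Model

We observe $\mathcal Y^{(i)}=\langle\mathcal A^*,\mathcal X^{(i)}\rangle+\mathcal E^{(i)}$ for $i=1,\dots,n$, where the bracket contracts the covariate modes. Flattening the covariate modes and the response modes gives
$$Y=XA^*+E,\qquad X\in\mathbb R^{n\times P},\quad A^*\in\mathbb R^{P\times q}. \tag{1}$$
The loss is $\mathcal L(A)=\|Y-XA\|_{\rm F}^2/(2n)$, and we put $W=X^\top E/n=-\nabla\mathcal L(A^*)$.

### 2.2 Proposed Estimators

Each of the five penalties partitions the coefficient into $a\times b$ blocks $A_{[l]}$ and has the form
$$R_\lambda(A)=\sum_l\sum_i p_\lambda\big(\sigma_i(A_{[l]})\big). \tag{2}$$
Here $p_\lambda$ is nondecreasing and concave on $[0,\infty)$, with $p_\lambda(0)=0$, $p_\lambda'(0)=\lambda$ and a $\zeta$-Lipschitz derivative. Let $\nu=\inf\{t:p_\lambda'(t)=0\}$. This class contains SCAD (Fan and Li, 2001), MCP (Zhang, 2010), and the convex choice $p_\lambda(t)=\lambda t$, for which $\zeta=0$ and $\nu=\infty$.

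If some response modes serve only to label blocks, the objective separates into $K$ problems with a common design, and we treat each on its own. From now on, $q$ and $L$ are the numbers of responses and blocks in one such problem. We take $K=1$ except in Corollary 1.

Most cases have the following form.

**Type I.** Here $P=Ldm$ and the blocks have size $d\times mq$. The entry of $A$ with covariate index $(l,\alpha,i)$ and response index $\beta$ lies in row $\alpha$ and column $(i,\beta)$ of $A_{[l]}$.

#### 2.2.1 Sparsity Penalties

An entry, fiber or slice written as a single row has one singular value, namely its Euclidean norm. Hence the three sparsity penalties are of Type I with $d=1$, in every orientation.

#### 2.2.2 Low-rankness Penalties

The mode-wise penalty along a covariate mode is of Type I with $L=1$. The slice-wise penalty is of Type I when the slices have two covariate modes ($q=1$) or one mode of each kind ($m=1$). Two cases remain.

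**Type II.** The slices have two response modes. Then $L=P$, $q=q_1q_2$, and $A_{[l]}$ is row $l$ of $A$ reshaped to size $q_1\times q_2$.

**Type III.** The single block is the unfolding along a response mode.

#### 2.2.3 The Side Constraint

Let $A_{[l]}=U_l\Lambda_lV_l^\top$ be a compact singular value decomposition. Define $Z=Z(A)\in\mathbb R^{P\times q}$ by $Z_{[l]}=U_lV_l^\top$, and set
$$r(A)=\|Z\|_{\rm F}^2=\sum_l\operatorname{rank}A_{[l]},\qquad \psi(A)=\|Z\|_{\rm sp}^2 .$$
Thus $\psi(A)\le r(A)$, and $\psi(A)$ is small when the singular vectors spread over many responses. For $d=m=1$, it is the sparsity-overlap function of Obozinski et al. (2011) at identity covariance. For Type II we use
$$\mu(A)=\max\Big\{\Big\|\sum_lU_lU_l^\top\Big\|_{\rm sp},\ \Big\|\sum_lV_lV_l^\top\Big\|_{\rm sp}\Big\}.$$
Let $h(s)=s\{d+\log(1+L/s)\}$, with $h(0)=0$, and define
$$n_*(A)=\begin{cases}\max\{m\,r(A),\ h(\psi(A))\}&\text{in Type I},\\ \mu(A)^2\log(2Pq)&\text{in Type II},\\ P&\text{in Type III}.\end{cases}$$
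For a regularizer $R$ and a budget $N$, our estimator is
$$\hat A\in\arg\min\{\mathcal L(A)+R(A):\ n_*(A)\le N\}. \tag{3}$$
The constraint plays a role similar to the spikiness constraint in matrix completion (Negahban and Wainwright, 2012).

## 3 MAIN THEORY

### 3.1 Technical Assumptions

**Assumption 1 (Design).** The vector $\operatorname{vec}(X)\in\mathbb R^{nP}$ is centered Gaussian with covariance $\Sigma$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

This is the design assumption of Anonymous (2025). It allows dependence between samples.

**Assumption 2 (Regularizer).** We have $R=R_0+Q$, where $R_0$ is finite and convex, $Q$ has a $\zeta$-Lipschitz gradient, and $\gamma:=1-\kappa\zeta>0$.

We write $\partial R=\partial R_0+\nabla Q$. The penalties (2) have this form with $R_0(A)=\lambda\sum_l\|A_{[l]}\|_*$; see Appendix A.

**Assumption 3 (Sample size).** The budget is $N=c_0\gamma^4n/\kappa^2$, where $c_0\in(0,1]$ is a sufficiently small universal constant, and $n_*(A^*)\le N$. If $A^*=0$, we also require $n_*(A)\le N$ for some $A\ne0$.

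The budget does not depend on the rank or on any other feature of $A^*$.

### 3.2 Statistical Error Analysis

**Theorem 1.** *Under Assumptions 1–3 there is an event, determined by $X$ and of probability at least $1-\exp(-c\gamma^2n/\kappa^2)$, on which the following holds for every noise matrix $E$. Every feasible point $\hat A$ of (3) whose objective is at most that of $A^*$, and in particular every minimizer, satisfies*
$$\|\hat A-A^*\|_{\rm F}\le\frac{3\kappa}{\gamma}\,\tau,\qquad \tau:=\operatorname{dist}\big(W,\partial R(A^*)\big).$$

The distance to the subdifferential is a familiar measure of error in denoising (Oymak and Hassibi, 2016). Given curvature, the argument leading to it is standard (Wang et al., 2014). The new content of Theorem 1 is the sample size, which comes from the design inequality in Appendix D.

**Corollary 1 (The five penalties).** *Let $R=R_\lambda$, and let Assumptions 1–3 hold in each of the $K$ problems. Let the noise entries be i.i.d. $\mathbb N(0,\eta^2)$ and independent of $X$. Suppose the $J=LK$ blocks of the coefficient have $r\ge1$ nonzero singular values in total, of which $r_0$ are below $\nu$. If $1\le x\le c\gamma^2n/\kappa^2-\log K$ and*
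$$\lambda\ge C\eta\sqrt{\kappa\{a+b+\log(1+J/r)+x\}/n},$$
*then, with probability at least $1-Ce^{-x}$,*
$$\|\hat A-A^*\|_{\rm F}\le\frac{C\kappa}{\gamma}\Big(\eta\sqrt{\frac{\kappa\{r(a+b)+x\}}{n}}+\lambda\sqrt{r_0}\Big)\le\frac{C\kappa}{\gamma}\lambda\sqrt r. \tag{4}$$

To compare with Theorem 5 of Anonymous (2025), we read its Gaussian width $w$ and compatibility constant $\Psi$ as those of the norm $\sum_l\|A_{[l]}\|_*$. Some such reading is needed, since a bounded penalty cannot dominate the Frobenius norm as that theorem assumes. Then $w^2\asymp a+b+\log J$ and $\Psi\asymp\sqrt r$. For fixed $\gamma$ and $x\lesssim w^2$, the last bound in (4) is therefore $\kappa\lambda\Psi$ at the same order of $\lambda$.

When $r_0=0$, the first bound in (4) is the oracle rate, which does not depend on $J$. Table 1 lists the cases.

**Table 1.** Orders of the oracle rate and the sample size in one problem, for fixed $\kappa,\gamma,x$.

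| Structure | $(n/\eta^2)\times$ squared oracle rate | $n_*(A^*)$ |
|---|---|---|
| Element-wise sparsity | $r$ | $r\log(e+P/r)$ |
| Fiber-wise or slice-wise sparsity | $rmq$ | $rm+\psi\log(e+L/\psi)$ |
| Mode-wise low rank, covariate mode | $r(d+mq)$ | $rm+\psi d$ |
| Slice-wise low rank, Type I | $r(d+mq)$ | $rm+\psi\{d+\log(1+L/\psi)\}$ |
| Slice-wise low rank, Type II | $r(q_1+q_2)$ | $\mu^2\log(2Pq)$ |
| Mode-wise low rank, response mode | $r(a+b)$ | $P$ |

Replacing $\psi$ by its upper bound $r$ gives the usual scalar-response sample sizes. In Type I, the improvement thus consists in replacing the Frobenius norm of $Z(A^*)$ by its spectral norm.

**Theorem 2 (Lower bounds).** *Consider Type I under Assumption 1, with noise as in Corollary 1 and $\eta>0$. Fix any $A^\circ\ne0$, and put $r=r(A^\circ)$ and $\psi=\psi(A^\circ)$. Let $\Theta=\{A:r(A)\le r,\ \psi(A)\le2\psi\}$ and*
$$\pi(y)=\inf_{\hat A}\sup_{A^*\in\Theta}\mathbb P\big(\|\hat A-A^*\|_{\rm F}^2\ge y\big),$$
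*where the infimum is over all estimators.*

*(a) If $n<\max\{rm,\psi d/2\}$, then $\pi(y)=1$ for every $y$.*

*(b) For every $n$, we have $\pi(y)\ge1/2$ at $y=c\eta^2r(d+mq)/(\kappa n)$.*

*(c) If $1\le\psi\le cL$, then $\pi(y)\ge1/2$ at $y=c\eta^2\kappa^{-1}\{(L/\psi)^{c\psi/n}-1\}$.*

Suppose $\log(1+L)\le d$ and $\kappa,\gamma,x$ are fixed. Then (a) and (b) match the sample size and the rate of Corollary 1, at the smallest permitted $\lambda$, up to constants. For larger $L$, part (c) shows that the error grows exponentially once $n$ falls below $\psi\log(L/\psi)$.

The proof of (b) uses arbitrarily strong signals. It explains why our oracle rate counts $r(d+mq)$ parameters. The smaller count of an oracle that knows the singular subspaces, used in Corollaries 4 and 5 of Anonymous (2025), is not attainable in general.

## 4 OPTIMIZATION ALGORITHM

The constraint in (3) is not convex. We replace it by a sequence of shrinking convex sets. Put $\bar\psi=h^{-1}(N)$ and $\bar\mu=\{N/\log(2Pq)\}^{1/2}$, and let
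$$\mathcal B=\begin{cases}\{B:\ \|B\|_{\rm F}^2\le N/m,\ B^\top B\preceq\bar\psi I\}&\text{in Type I},\\ \{B:\ \sum_lB_{[l]}^\top B_{[l]}\preceq\bar\mu I\}&\text{in Type II}.\end{cases}$$
Given a center $A'$ and a radius $\delta$, let $\mathcal C(A',\delta)$ consist of all $A$ with $\|A-A'\|_{\rm F}\le\delta$ that admit a factorization
$$A_{[l]}=D_l^{1/2}B_{[l]},\qquad D_l=2A'_{[l]}A_{[l]}'^{\top}+2\Xi_l, \tag{5}$$
where $B\in\mathcal B$, $\Xi_l\succeq0$ and $\sum_l\operatorname{tr}\Xi_l\le\delta^2$. In Type II we also require such a factorization for the transposed blocks. In Type III we keep only the ball constraint.

These sets have a semidefinite description. We have $A_{[l]}=D_l^{1/2}B_{[l]}$ for some $B_{[l]}$ with $B_{[l]}^\top B_{[l]}\preceq S_l$ exactly when
$$\begin{pmatrix}D_l&A_{[l]}\\A_{[l]}^\top&S_l\end{pmatrix}\succeq0. \tag{6}$$
The conditions defining $\mathcal B$ are monotone linear matrix inequalities in the matrices $B_{[l]}^\top B_{[l]}$, so they can be imposed on the $S_l$. In Type I this uses the fact that $B^\top B$ is the sum of the $m$ diagonal $q\times q$ blocks of $\sum_lB_{[l]}^\top B_{[l]}$.

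**Algorithm 1.** Set $A^{(0)}=0$, $\epsilon=\gamma/24$ and $\delta_t=(1-\gamma/2)^t\delta_0$. For $t=0,\dots,T-1$:

1. If $\mathcal C(A^{(t)},\delta_t)$ is empty, set $A^{(t+1)}=A^{(t)}$.
2. Otherwise, let $A^{(t+1)}$ be a point of this set that minimizes $\mathcal L(A)+R_0(A)+\langle\nabla Q(A^{(t)}),A\rangle$ over it to within $\epsilon^3\delta_t^2/\kappa$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\delta_0\ge\|A^*\|_{\rm F}$. On the event of Theorem 1, for every $E$ and every $T$,*
$$\|A^{(T)}-A^*\|_{\rm F}\le\max\{\delta_T,\ 12\kappa\tau/\gamma^2\}.$$

For the penalties (2), each step is a semidefinite program of polynomial size. Corollary 1 holds for the output with $\gamma^{-2}$ in place of $\gamma^{-1}$ and an added error $\sqrt K\delta_T$, which decays geometrically.

Linearizing the concave part goes back to Zou and Li (2008), and shrinking balls are used by Juditsky and Nesterov (2014). The form (5) is modeled on Pietsch factorization (see Tropp, 2009).

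## 5 EXAMPLES

Suppose the row spaces of the blocks are independent and uniformly distributed. In Type I,
$$\mathbb E\sqrt{\psi(A^*)}\le C\sqrt{r/q+1/m}. \tag{7}$$
To see this, realize $V_l$ as the polar factor of a Gaussian matrix $G_l$ with $mq$ rows and $r_l$ columns. Then $\mathbb E[G_l\mid V_l]=c_lV_l$, where $c_l=\mathbb E\|G_l\|_*/r_l\ge c\sqrt{mq}$. Reshape each column of each $V_l$ to size $m\times q$ and stack the results. The spectral norm of this $rm\times q$ matrix is $\sqrt\psi$. Jensen's inequality bounds its mean by $C(\sqrt{rm}+\sqrt q)/\sqrt{mq}$.

If $q\le rm$ and $\log(1+L)\le d$, then (7) gives $n_*(A^*)\le Cr(d+mq)/q$ with probability at least $0.99$. This is the order of the number of parameters divided by the number of responses. In Type II, with random column spaces as well, the same argument gives $\mathbb E\sqrt\mu\le C\{1+r/\min(q_1,q_2)\}^{1/2}$.

By contrast, positive curvature on all coefficients with $r(A)\le r$ requires $n\ge\min\{r\max(d,m),P\}$ in Type I and $n\ge\min\{r,P\}$ in Type II. Indeed, that class contains a linear space of this dimension whose members have only their first response column nonzero. Table 2 compares the requirements.

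**Table 2.** Orders of the sample size for random rank-one blocks, with $\kappa,\gamma,\eta$ fixed.

| Coefficient | Raskutti et al. (2019) | Necessary for uniform curvature | Sufficient here |
|---|---|---|---|
| $D\times D\times D$, slices with one response mode | $D^2$ | $D^2$ | $D$ |
| Mode-wise, $d=D^2$ and $m=q=D$ | $D^2$ | $D^2$ | $D$ |
| $D\times D\times D$, slices with two response modes | $D^2$ | $D$ | $\log D$ |

In the last row, the sample size is far below even the number of active covariates.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

With a side constraint, the general error bound and the oracle rates for penalized tensor regression hold at sample sizes where uniform curvature is impossible. Several questions remain. We do not know whether the constraint can be dropped or chosen without knowing $\kappa$. The lower bound in Theorem 2(a) is minimax over a class, and a particular coefficient may need fewer samples. We have not shown that the dependence on $\kappa$, or the factor $\mu^2$ in Type II, is optimal.

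# Supplementary Materials

## A Background

We use the following standard facts. See Vershynin (2018) for (G1)–(G4) and Tropp (2015, Theorem 4.1.1) for (G5).

- **(G1)** If two centered Gaussian processes satisfy $\mathbb E(f_s-f_t)^2\le\mathbb E(f'_s-f'_t)^2$ for all $s,t$, then $\mathbb E\sup f\le\mathbb E\sup f'$. In particular, enlarging the covariance of a centered Gaussian vector cannot decrease the expected supremum of a family of linear functionals.
- **(G2)** A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It exceeds its mean by $\sigma\sqrt{2x}$ with probability at most $e^{-x}$.
- **(G3)** If $G$ has $k$ rows and $M$ is fixed, then $\mathbb E\|GM\|_{\rm sp}\le\sqrt k\|M\|_{\rm sp}+\|M\|_{\rm F}$.
- **(G4)** A $d\times d$ matrix with independent centered entries bounded by $u$ has expected spectral norm at most $Cu\sqrt d$.
- **(G5)** For $r\times r$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|_{\rm sp}\le\sqrt{2v\log(2r)}$, where $v=\max\{\|\sum M_iM_i^\top\|_{\rm sp},\|\sum M_i^\top M_i\|_{\rm sp}\}$.

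If $f$ is even and convex, then $M\mapsto\sum_if(\sigma_i(M))$ is convex. Its subgradients are the matrices $U\operatorname{diag}(s)V^\top$, where $M=U\operatorname{diag}(\sigma)V^\top$ ranges over singular value decompositions and $s_i\in\partial f(\sigma_i)$ (Lewis, 1995).

Apply this to $f(t)=\lambda|t|-p_\lambda(|t|)$ and to $\zeta t^2/2-f(t)$. It shows that $Q=R_\lambda-\lambda\sum_l\|A_{[l]}\|_*$ is concave and differentiable, and that $Q+\zeta\|\cdot\|_{\rm F}^2/2$ is convex. Hence $\nabla Q$ is $\zeta$-Lipschitz. Moreover, $\partial R_\lambda(A)$ consists of the matrices with blocks
$$U_l\,p_\lambda'(\Lambda_l)V_l^\top+H_l,\qquad U_l^\top H_l=0,\quad H_lV_l=0,\quad\|H_l\|_{\rm sp}\le\lambda, \tag{8}$$
where $p_\lambda'$ acts on the diagonal entries.

The function $h$ is increasing, $h(s)/s$ is decreasing, and $h(2^{-j}s)\le2^{-j}(1+j)h(s)$ for $j\ge0$. Therefore
$$\sum_{t\ge0:\,2^t\le s}h(2^t)\le4h(s). \tag{9}$$

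In Type I, every $A\ne0$ satisfies
$$1/\min(m,q)\le\psi(A)\le\min\{r(A),\,L\min(d,m)\}. \tag{10}$$
The lower bound holds because $Z$ has rank at most $\min\{mr(A),q\}$. For the upper bound, note that for a unit vector $v$ the vector $Zv$ consists of $L$ contractions of size $d\times m$.

Consequently, Assumption 3 gives $n\ge N\ge\max\{m,h(1/m)\}$ in Type I. It gives $n\ge N\ge\log(2Pq)$ in Type II, and $n\ge N\ge P$ in Type III.

## B Proof of Corollary 1

By a union bound, Theorem 1 holds in all $K$ problems with probability at least $1-e^{-x}$. Squared errors and squared distances add over the problems, so it suffices to bound $\tau$ for the whole coefficient. Note that $x+\log K\le n$.

Let $\mathcal T$ be the space of matrices with blocks $U_lM_l+M_l'V_l^\top$, where $U_l,V_l$ belong to $A^*$. In (8), obtain $H_l$ by clipping at $\lambda$ the singular values of the part of $W_{[l]}$ orthogonal to $\mathcal T$. This gives
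$$\tau\le\|\Pi_{\mathcal T}W\|_{\rm F}+\lambda\sqrt{r_0}+\Big\{a\sum_{l=1}^J(\|W_{[l]}\|_{\rm sp}-\lambda)_+^2\Big\}^{1/2}. \tag{11}$$

We condition on $E$ in Type I and on $X$ in the other types, so that $W$ is centered Gaussian. Let $\bar w=\max_l\mathbb E\|W_{[l]}\|_{\rm sp}$. Let $\sigma^2$ be the largest variance of $\langle W,\Delta\rangle$ over unit $\Delta$ supported on one block, and let $\sigma_*^2$ be the largest over unit $\Delta\in\mathcal T$. Put $s_0^2=\kappa\eta^2/n$ and $u=a+\log(1+J/r)+x$. We claim that, outside an event of probability $Ce^{-x}$,
$$\bar w^2+\sigma^2\le Cs_0^2(a+b),\qquad\sigma^2u\le Cs_0^2(u+b),\qquad\sigma_*^2x\le Cs_0^2(x+rb). \tag{12}$$

*Type I.* By (G2), (G3) and a union bound, the noise matrices of the $K$ problems satisfy $\|E_k\|_{\rm sp}\le\eta(3\sqrt n+\sqrt q)$ and $\|E_k\|_{\rm F}\le3\eta\sqrt{nq}$. At most $r$ problems have a nonzero coefficient, and their joint noise matrix has spectral norm at most $\eta(3\sqrt n+\sqrt{rq})$. Hence
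$$\sigma^2\le Cs_0^2(1+q/n),\qquad\sigma_*^2\le Cs_0^2(1+rq/n).$$
For a standard Gaussian design, a block of $nW$ has the law of $G(I_m\otimes E_k)$, where $G$ has $d$ rows. By (G1) and (G3), $\bar w^2\le Cs_0^2(d+dq/n+mq)$. Finally, $h(1/m)\le n$ gives $d+\log(1+L)\le nm$, so $u\le2nm$. Since $a=d$ and $b=mq$, (12) follows.

*Types II and III.* For a fixed set $S$ of columns, (G1)–(G3) give $\|X_S\|_{\rm sp}\le\sqrt\kappa(3\sqrt n+\sqrt{|S|})$ with probability at least $1-e^{-2n}$. In Type II, apply this to each single column and to the at most $r$ active columns, using $\log P\le n$. In Type III, apply it to all $P\le n$ columns. We obtain $\sigma^2\le Cs_0^2$, $\bar w\le\sigma(\sqrt a+\sqrt b)$ and $\sigma_*^2\le Cs_0^2(1+r/n)$. This proves (12).

A block of rank $r_l$ contributes at most $2r_l\|W_{[l]}\|_{\rm sp}^2$ to $\|\Pi_{\mathcal T}W\|_{\rm F}^2$. By (G2), with probability at least $1-e^{-x}$,
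$$\|\Pi_{\mathcal T}W\|_{\rm F}\le\sqrt{2r(\bar w^2+\sigma^2)}+\sigma_*\sqrt{2x}\le Cs_0\sqrt{r(a+b)+x}.$$
By (12), the choice of $\lambda$ ensures $\lambda\ge\bar w+\sigma\sqrt{2u}$. Integrating the tail in (G2) gives $\mathbb E(\|W_{[l]}\|_{\rm sp}-\lambda)_+^2\le2\sigma^2e^{-u}$. The expression in braces in (11) therefore has mean at most $2aJ\sigma^2e^{-u}\le2r\sigma^2e^{-x}$. By Markov's inequality, it is at most $2r\sigma^2$ with probability at least $1-e^{-x}$.

Substitution in (11) proves the first bound in (4). The second follows from $r(a+b)+x\le r(a+b+x)$ and the choice of $\lambda$. ∎

## C Proof of Theorem 2

Let $\mathcal V$ be a linear space of dimension $k$, and suppose $\Theta$ contains a neighborhood in $\mathcal V$ of a point $A'$. Use the prior $\mathbb N(tA',\rho^2I_{\mathcal V})$. Since $\Theta$ is a cone, its prior mass tends to one as $t\to\infty$ with $\rho$ fixed.

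The posterior is Gaussian with covariance $S=(\Gamma_X/\eta^2+\rho^{-2}I)^{-1}$, where $\Gamma_X$ represents the form $\|X\Delta\|_{\rm F}^2$ on $\mathcal V$. By Anderson's inequality, a Gaussian measure gives no more mass to a ball than to the ball of equal radius centered at its mean. Thus, for a standard Gaussian vector $g$ independent of $X$,
$$\pi(y)\ge\mathbb P(g^\top Sg\ge y)\quad\text{for every }\rho. \tag{13}$$
This has two consequences.

- If $\Gamma_X$ is always singular, letting $\rho\to\infty$ gives $\pi(y)=1$.
- In general, $g^\top Sg\ge\|g\|_2^4/(g^\top S^{-1}g)$, and $\mathbb E\,g^\top S^{-1}g\le2k\kappa n/\eta^2$ for large $\rho$. Since $\mathbb P(\|g\|_2^2\ge ck)\ge3/4$, Markov's inequality gives $\pi(c\eta^2k/(\kappa n))\ge1/2$.

We use two spaces. Let $\mathcal V_1$ consist of the matrices whose block column spaces lie in those of $A^\circ$. Near $A^\circ$ in $\mathcal V_1$, the block ranks are constant and $\psi$ is continuous, so the argument applies. This space has dimension $rmq$. It consists of all $P\times q$ matrices with columns in a fixed space of dimension $rm$, so $\Gamma_X$ is singular if $n<rm$.

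For $A\in\Theta$, let $\mathcal V_2(A)$ consist of the matrices with blocks $F_lA_{[l]}$, where the $F_l\in\mathbb R^{d\times d}$ are arbitrary. Block row spaces can only shrink, so $\mathcal V_2(A)\subset\Theta$. Its dimension is $r(A)d$. Its image under $X$ has dimension at most $n\operatorname{rank}(A)$, where $A$ is viewed as a $P\times q$ matrix.

Part (b) follows from $\mathcal V_1$ and $\mathcal V_2(A^\circ)$.

For (a), it remains to treat $n<\psi d/2$. If $\psi\ge1$, then by (10) we can choose $A$ with one nonzero response column and $r(A)=\psi(A)=\lfloor\psi\rfloor$. Then $n<r(A)d$. If $\psi<1$, put $j=\lceil1/\psi\rceil\le\min(m,q)$. Choose $A$ with a single nonzero row in a single block, this row being a vectorized $m\times q$ partial isometry of rank $j$. Then $r(A)=1$, $\psi(A)=1/j$, $\operatorname{rank}(A)=j$ and $nj<d$. In both cases $\Gamma_X$ is singular on $\mathcal V_2(A)$.

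For (c), let $s=\lfloor\psi\rfloor$. There is a family $\mathcal F$ of $s$-subsets of $\{1,\dots,L\}$ with pairwise symmetric differences at least $s/2$ and $\log|\mathcal F|\ge cs\log(L/s)$ (Massart, 2007, Lemma 4.10). For each subset, put the value $\rho/\sqrt s$ in the first entry of each selected block. These coefficients lie in $\Theta$, involve one response, and have squared distances at least $\rho^2/2$.

Under the uniform prior, the Gaussian maximum entropy bound shows that the mutual information with the data is at most $(n/2)\log(1+\kappa\rho^2/\eta^2)$. Choose $\rho$ so that this equals $\frac14\log|\mathcal F|$. Since $\psi\le cL$ ensures $|\mathcal F|\ge16$, Fano's inequality gives $\pi(\rho^2/8)\ge1/2$. ∎

## D A Design Inequality

Let $\Pi_l$ project onto the column space of $A^*_{[l]}$, and put $\Pi_l^\perp=I-\Pi_l$. Define $\mathcal K$ as the set of $\Delta$ with $\|\Delta\|_{\rm F}\le1$ such that
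$$\Pi_l^\perp\Delta_{[l]}=F_lB_{[l]}\ \text{ for all }l,\qquad\text{with }\sum_l\|F_l\|_{\rm F}^2\le1\text{ and }B\in\mathcal B. \tag{14}$$
In Type II we also impose (14) on the transposed blocks, with the row spaces of $A^*$ in place of its column spaces. In Type III, $\mathcal K$ is the unit ball.

**Proposition 1.** *Let Assumptions 1 and 3 hold, and put $\epsilon=\gamma/24$. With probability at least $1-\exp(-\epsilon^2n/(8\kappa^2))$,*
$$\frac\kappa n\|X\Delta\|_{\rm F}^2\ge\|\Delta\|_{\rm F}^2-2\epsilon\rho\|\Delta\|_{\rm F}\qquad\text{for all }\rho\ge0,\ \Delta\in\rho\mathcal K. \tag{15}$$

We use decoupling, as in Krahmer et al. (2014), to reduce the proposition to the estimate
$$\chi:=\mathbb E\sup_{\Delta\in\mathcal K}\langle G\Delta,G'\Delta\rangle\le C\sqrt{nN}, \tag{16}$$
where $G,G'$ have size $n\times P$.

*Proof of Proposition 1, given (16).* In distribution, $\sqrt\kappa X=G+X_0$, where $X_0$ is an independent centered Gaussian matrix with covariance $\kappa\Sigma-I\preceq\kappa^2I$. Thus
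$$n\|\Delta\|_{\rm F}^2-\kappa\|X\Delta\|_{\rm F}^2\le\big(n\|\Delta\|_{\rm F}^2-\|G\Delta\|_{\rm F}^2\big)-2\langle G\Delta,X_0\Delta\rangle.$$
By Jensen's inequality, the expected supremum of the first term over $\mathcal K$ is at most $\mathbb E\sup\langle(G'-G)\Delta,(G'+G)\Delta\rangle=2\chi$. By (G1), that of the second is at most $2\kappa\chi$.

Let $\Phi=\sup_{\mathcal K}(\|\Delta\|_{\rm F}-\sqrt{\kappa/n}\,\|X\Delta\|_{\rm F})\ge0$. Since $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$,
$$\mathbb E\Phi^2\le4\kappa\chi/n\le C\sqrt{c_0}\,\gamma^2\le\epsilon^2/4$$
for small $c_0$. As a function of the underlying standard Gaussian vector, $\Phi$ is $(\kappa/\sqrt n)$-Lipschitz. By (G2), $\Phi\le\epsilon$ with the stated probability. Rescaling and using $(u-\epsilon\rho)_+^2\ge u^2-2\epsilon\rho u$ gives (15). ∎

### D.1 Proof of (16) in Type I

Index the rows of a $P\times q$ matrix by $(j,i)$, with $j\le Ld$ and $i\le m$. An $Ld\times Ld$ matrix $O$ acts as $O\otimes I_m$, and we suppress the second factor. For $t\ge0$, let $I_t=\{j\le Ld:2^t\le j<2^{t+1}\}$. Write $M_t$ for the rows of $M$ with $j\in I_t$.

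Let $\mathcal M_+$ be the set of $M$ satisfying
$$\|M\|_{\rm F}\le1,\qquad\sum_t2^{t/2}\|M_t\|_{\rm F}\le\sqrt{2N/m}. \tag{17}$$
The first lemma removes the supremum over the unknown left singular vectors, at a cost of order $\sqrt N$.

**Lemma 1.** *For every bounded set $\mathcal H\subset\mathbb R^{n\times q}$,*
$$\mathbb E\sup_{\Delta\in\mathcal K,\,H\in\mathcal H}\langle G\Delta,H\rangle\le C\,\mathbb E\sup_{M\in\mathcal M_+,\,H\in\mathcal H}\langle GM,H\rangle+C\sqrt N\sup_{H\in\mathcal H}\|H\|_{\rm F}.$$

*Proof. Step 1: decomposition.* The part of $\Delta$ with blocks $\Pi_l\Delta_{[l]}$ equals $O^*M$, where $O^*$ is a fixed orthogonal matrix and $M$ is supported on $j\le r(A^*)\le N/m$. By Cauchy–Schwarz, $M\in\mathcal M_+$. Rotation invariance bounds this part by the first term of the lemma.

For the other part, use (14). Blockwise singular value decompositions give $\operatorname{diag}(F_l)=O\operatorname{diag}(c_j)\tilde O^\top$, with $c_j$ nonincreasing and each column of $O$ supported in one block. Put $\beta_t=c_{2^t}$. Then $\sum_t2^t\beta_t^2\le2\sum_jc_j^2\le2$. Now reorder within each $I_t$ so that the block labels of the columns of $O$ are nondecreasing.

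This part of $\Delta$ equals $OM$, where $M=\operatorname{diag}(c_j)\tilde B$ and $\tilde B=\tilde O^\top B\in\mathcal B$. Since $c_j\le\beta_t$ on $I_t$, Cauchy–Schwarz gives (17), and also
$$\sum_t2^{t/2}\|HM_t^\top\|_{\rm F}\le\sqrt2\,\|H\tilde B^\top\|_{\rm F}\le\sqrt{2\bar\psi}\,\|H\|_{\rm F}\quad\text{for every }H.$$
We deduce that
$$\sum_t\sqrt{h(2^t)}\,\|HM_t^\top\|_{\rm F}\le4\sqrt N\,\|H\|_{\rm F}\quad\text{for every }H. \tag{18}$$
For the terms with $2^t\le\bar\psi$, use Cauchy–Schwarz, (9) and $\|HM^\top\|_{\rm F}\le\|H\|_{\rm F}$. For the others, use $h(2^t)\le2^tN/\bar\psi$ and the preceding display. Let $\mathcal M$ be the set of $M\in\mathcal M_+$ satisfying (18).

*Step 2: discretization.* Call an $Ld\times Ld$ matrix *admissible* if its columns can be labeled by blocks so that each label is used $d$ times, the labels are nondecreasing on each $I_t$, and each column is supported in its block. Let $\mathcal O$ be the set of admissible matrices of spectral norm at most $1$. Let $\mathcal O_0$ be the set of admissible matrices of spectral norm at most $3/2$ with entries in $(c/\sqrt d)\mathbb Z$, for a small constant $c$.

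Round the entries of each $d\times d$ block of $O\in\mathcal O$ to this grid, independently and without bias. By (G4), each block has a rounding with spectral error at most $1/2$. Hence $\mathcal O\subset\mathcal O_0+\frac12\mathcal O$. By linearity, the supremum of $\langle GOM,H\rangle$ over $\mathcal O\times\mathcal M\times\mathcal H$ is at most twice the supremum over $\mathcal O_0\times\mathcal M\times\mathcal H$.

By volume comparison, at most $e^{Cd}$ grid vectors in $\mathbb R^d$ have norm at most $3/2$. The number of nondecreasing label sequences of length $k$ is at most $\{e(1+L/k)\}^k$. Let $O_{\le t}$ denote the columns of $O$ in $I_0\cup\dots\cup I_t$. By (9), $O_{\le t}$ takes at most $\exp\{Ch(2^t)\}$ values on $\mathcal O_0$.

*Step 3: comparison.* For each $t$ and each value $o$ of $O_{\le t}$, take a new independent standard Gaussian $g_{t,o}$. Put $\Gamma=HM^\top$ and $\Gamma_t=HM_t^\top$. We compare the processes
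$$f=\langle GOM,H\rangle=\langle G,\Gamma O^\top\rangle,\qquad f'=\sqrt{18}\Big(\langle G,\Gamma\rangle+\sum_t\|\Gamma_t\|_{\rm F}\,g_{t,O_{\le t}}\Big).$$
Take two indices $(\Gamma,O)$ and $(\Gamma',O')$. Let $t_0$ be the first level at which $O$ and $O'$ differ, with $t_0=\infty$ if they are equal. Then
$$\begin{aligned}\|\Gamma O^\top-\Gamma'O'^\top\|_{\rm F}^2&\le2\|(\Gamma-\Gamma')O^\top\|_{\rm F}^2+2\|\Gamma'(O-O')^\top\|_{\rm F}^2\\&\le18\Big(\|\Gamma-\Gamma'\|_{\rm F}^2+\sum_{t\ge t_0}\|\Gamma'_t\|_{\rm F}^2\Big).\end{aligned}$$
For $t\ge t_0$, the two indices use different variables $g_{t,o}$. The last expression is therefore at most the variance of the increment of $f'$, and (G1) applies.

Let $\xi=\max_{t,o}|g_{t,o}|/\sqrt{h(2^t)}$. Step 2 gives $\mathbb P(\xi>u)\le2\sum_t\exp\{(C-u^2/2)h(2^t)\}$. Since $h(2^t)\ge2^t$, we have $\mathbb E\xi\le C$. By (18), $f'\le\sqrt{18}\,(\langle GM,H\rangle+4\xi\sqrt N\|H\|_{\rm F})$, which completes the proof. ∎

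**Lemma 2.** *We have*
$$\mathbb E\sup_{M\in\mathcal M_+}\|GM\|_{\rm F}\le C\sqrt n,\qquad\mathbb E\sup_{M,M'\in\mathcal M_+}\langle GM,G'M'\rangle\le C\sqrt{nN}.$$

*Proof.* Choose $k\ge0$ with $2^k\le N/m<2^{k+1}$. Merge the levels $t\le k$ into group $0$, and call level $k+s$ group $s$ for $s\ge1$. Let $M_{(s)}$ and $G_{(s)}$ be the corresponding rows of $M$ and columns of $G$. There are at most $2^{s+1}N$ of each, and (17) gives $\sum_s2^{s/2}\|M_{(s)}\|_{\rm F}\le3$.

Put $\alpha=\max_s2^{-s/2}\|G_{(s)}\|_{\rm sp}$. The expectation of a maximum is at most the largest mean plus the sum of the standard deviations. By (G2) and (G3),
$$\mathbb E\alpha\le\sqrt n+\sqrt{2N}+\sum_s2^{-s/2}\le C\sqrt n.$$
The first claim follows because $\|GM\|_{\rm F}\le3\alpha$.

For the second, $\langle GM,G'M'\rangle\le9\max_{s,t}2^{-(s+t)/2}\|G_{(s)}^\top G'_{(t)}\|_{\rm sp}$. By symmetry it suffices to treat $s\le t$. Given $G$, each such term has mean at most $2\alpha\sqrt{2N}$ by (G3), and standard deviation at most $\alpha2^{-t/2}$ by (G2). The expected maximum is thus at most
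$$\mathbb E\alpha\,\Big\{2\sqrt{2N}+\sum_t(t+1)2^{-t/2}\Big\}\le C\sqrt{nN}.\qquad∎$$

We now apply Lemma 1 three times, together with Lemma 2. Taking $\mathcal H$ to be the unit ball gives $\mathbb E\sup_{\mathcal K}\|G\Delta\|_{\rm F}\le C\sqrt n$. Conditioning on $G'$ and taking $\mathcal H=G'\mathcal K$ then gives
$$\chi\le C\,\mathbb E\sup_{M\in\mathcal M_+,\,\Delta\in\mathcal K}\langle GM,G'\Delta\rangle+C\sqrt{nN}.$$
Finally, condition on $G$ and apply Lemma 1 to $G'$ with $\mathcal H=G\mathcal M_+$. By Lemma 2, the remaining expectation is at most $C\sqrt{nN}$. ∎

### D.2 Proof of (16) in Types II and III

In Type III, (G3) gives $\chi\le\mathbb E\|G^\top G'\|_{\rm sp}\le2\sqrt P\,\mathbb E\|G\|_{\rm sp}\le C\sqrt{nN}$.

In Type II, let $G_l$ be column $l$ of $G$ and put $\alpha=\max_l\|G_l\|_2$. Since $\log P\le n$, we have $\mathbb E\alpha\le C\sqrt n$. Set $e=(G^\top G'+G'^\top G)/2$ and define the symmetric form
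$$[\Delta,\Delta']=\sum_{j,k}e_{jk}\langle\Delta_{[j]},\Delta'_{[k]}\rangle.$$
Then $\langle G\Delta,G'\Delta\rangle=[\Delta,\Delta]$. Conditioning on $G$ shows that $\mathbb E\max_{j,k}|e_{jk}|\le C\sqrt{n\log(2P)}$.

Call $\Delta$ *right-spread* if $\Delta_{[j]}=F_jB_j$ with $\sum\|F_j\|_{\rm F}^2\le1$ and $\sum B_j^\top B_j\preceq\bar\mu I$. Call $\Delta'$ *left-spread* if $\Delta'_{[k]}=B_k'F_k'$ with $\sum\|F_k'\|_{\rm F}^2\le1$ and $\sum B_k'B_k'^\top\preceq\bar\mu I$. For such a pair, Cauchy–Schwarz gives
$$\sum_{j,k}|\langle\Delta_{[j]},\Delta'_{[k]}\rangle|\le\sum_{j,k}\|F_j^\top B_k'\|_{\rm F}\,\|F_k'B_j^\top\|_{\rm F}\le\bar\mu. \tag{19}$$

Let $\Pi_l'$ project onto the row space of $A^*_{[l]}$. For $\Delta\in\mathcal K$, let $\Delta^U$ and $\Delta^V$ have blocks $\Pi_l\Delta_{[l]}$ and $\Delta_{[l]}\Pi_l'$. Put $\Delta^R=\Delta-\Delta^U$ and $\Delta^L=\Delta-\Delta^V$. By (14) and $\mu(A^*)\le\bar\mu$, the matrices $\Delta^R,\Delta^V$ are right-spread and $\Delta^L,\Delta^U$ are left-spread. Bilinearity gives
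$$[\Delta,\Delta]=[\Delta^R,\Delta^L]+[\Delta^V,\Delta^L]+[\Delta^R,\Delta^U]-[\Delta^V,\Delta^U]+[\Delta^U,\Delta^U]+[\Delta^V,\Delta^V].$$
By (19), the first four terms total at most $4\bar\mu\max|e_{jk}|$, whose mean is at most $C\sqrt{nN}$.

The last two terms vanish if $A^*=0$. Otherwise, let $U_l$ belong to $A^*$ and put $T(G)=(G_1\otimes U_1,\dots,G_P\otimes U_P)$, a matrix with $r=r(A^*)\le Pq$ columns. Then $[\Delta^U,\Delta^U]\le\|T(G)^\top T(G')\|_{\rm sp}$, and
$$\|T(G)\|_{\rm sp}^2=\Big\|\sum_lG_lG_l^\top\otimes\Pi_l\Big\|_{\rm sp}\le\bar\mu\alpha^2.$$
Given $G$, the matrix $T(G)^\top T(G')$ is a Gaussian series. Its two variance matrices in (G5) are
$$T(G)^\top\Big(I_n\otimes\sum_l\Pi_l\Big)T(G)\qquad\text{and}\qquad\operatorname{diag}_l\Big(U_l^\top\Big(\sum_k\|G_k\|_2^2\,\Pi_k\Big)U_l\Big).$$
Both have norm at most $\bar\mu^2\alpha^2$, since $\bar\mu\ge1$. Therefore
$$\mathbb E\sup_{\Delta\in\mathcal K}[\Delta^U,\Delta^U]\le C\bar\mu\sqrt{n\log(2Pq)}=C\sqrt{nN}.$$
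Transposing the blocks gives the same bound for $\Delta^V$. ∎

## E Proofs of Theorems 1 and 3

We work on the event (15). Choose $H\in\partial R_0(A^*)$ with $\|W-H-\nabla Q(A^*)\|_{\rm F}=\tau$.

*Proof of Theorem 1.* Let $\Delta=\hat A-A^*$ and $u=\|\Delta\|_{\rm F}$. We have
$$\Pi_l^\perp\Delta_{[l]}=\Pi_l^\perp\hat A_{[l]}=F_l\,Z(\hat A)_{[l]},\qquad F_l=\Pi_l^\perp(\hat A_{[l]}\hat A_{[l]}^\top)^{1/2},$$
and $\|F_l\|_{\rm F}=\|\Pi_l^\perp\Delta_{[l]}\|_{\rm F}$. In Types I and II, feasibility gives $Z(\hat A)\in\mathcal B$. In Type II the same argument applies to the transposed blocks. Thus $\Delta\in u\mathcal K$ in all three types.

Comparing the objectives at $\hat A$ and $A^*$, and using (15), we get
$$0\ge\frac1{2n}\|X\Delta\|_{\rm F}^2-\tau u-\frac\zeta2u^2\ge\frac{\gamma-2\epsilon}{2\kappa}u^2-\tau u.$$
Since $\epsilon=\gamma/24$, this gives $u\le3\kappa\tau/\gamma$. ∎

*Proof of Theorem 3.* Fix $t$, write $A'=A^{(t)}$ and $\delta=\delta_t$, and suppose $\|A'-A^*\|_{\rm F}\le\delta$.

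First, $A^*\in\mathcal C(A',\delta)$. In Types I and II, take $\Xi_l=(A^*-A')_{[l]}(A^*-A')_{[l]}^\top$. Then $D_l\succeq A^*_{[l]}A_{[l]}^{*\top}$, so (6) holds with $S_l=Z(A^*)_{[l]}^\top Z(A^*)_{[l]}$. Also $Z(A^*)\in\mathcal B$.

Second, every $A\in\mathcal C(A',\delta)$ satisfies $A-A^*\in2\delta\mathcal K$. Indeed, $\|A-A^*\|_{\rm F}\le2\delta$ and $\Pi_l^\perp(A-A^*)_{[l]}=\Pi_l^\perp D_l^{1/2}B_{[l]}$, where
$$\sum_l\|\Pi_l^\perp D_l^{1/2}\|_{\rm F}^2\le2\sum_l\|\Pi_l^\perp(A'-A^*)_{[l]}\|_{\rm F}^2+2\delta^2\le4\delta^2.$$
Both arguments also apply to the transposed blocks in Type II. Both claims are immediate in Type III.

Now let $\Delta=A^{(t+1)}-A^*$ and $u=\|\Delta\|_{\rm F}\le2\delta$. The point $A^{(t+1)}-\epsilon\Delta$ is feasible by convexity, and
$$R_0(A^{(t+1)})-R_0(A^{(t+1)}-\epsilon\Delta)\ge\epsilon\{R_0(A^{(t+1)})-R_0(A^*)\}\ge\epsilon\langle H,\Delta\rangle.$$
Compare the objectives at these two points and multiply by $\kappa/\epsilon$. Since $\|\nabla Q(A')-\nabla Q(A^*)\|_{\rm F}\le\zeta\delta$, we obtain
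$$\epsilon^2\delta^2\ge\Big(1-\frac\epsilon2\Big)\frac\kappa n\|X\Delta\|_{\rm F}^2-\kappa(\tau+\zeta\delta)u\ge u^2-\{\kappa\tau+(1-\gamma+5\epsilon)\delta\}u.$$
The last step uses (15) with $\rho=2\delta$, together with $u\le2\delta$. Solving the quadratic inequality gives
$$u\le\kappa\tau+(1-\gamma+6\epsilon)\delta=\kappa\tau+(1-3\gamma/4)\delta.$$
Thus $u\le\delta_{t+1}$ whenever $\delta_t\ge4\kappa\tau/\gamma$.

Let $t_*$ be the first index with $\delta_t<4\kappa\tau/\gamma$, or infinity if there is none. By induction, $\|A^{(T)}-A^*\|_{\rm F}\le\delta_T$ for $T\le t_*$. Step $t$ moves the iterate by at most $\delta_t$, whether or not $A^*$ is still feasible. Hence, for $T>t_*$,
$$\|A^{(T)}-A^*\|_{\rm F}\le\delta_{t_*}+\sum_{t\ge t_*}\delta_t=\Big(1+\frac2\gamma\Big)\delta_{t_*}\le\frac{12\kappa\tau}{\gamma^2}.\qquad∎$$
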